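\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\cp}{\mathrm{CP}}
\newcommand{\Db}{\overline D}
\newcommand{\Eb}{\overline E}
\newcommand{\Ex}{\mathbb E}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ket}[1]{|#1\rangle}
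\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\begin{document}
\begin{center}
{\LARGE Discontinuity of Regularized Channel R\'enyi Divergences\\[3pt] without a Reference System\par}
\vspace{8pt}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{2pt}
\begin{abstract}
The regularized sandwiched R\'enyi divergence of quantum channels was recently shown to be continuous at order one when inputs may be entangled with a reference system. We prove that this theorem is false without the reference, even for finite-dimensional channels with finite max-relative entropy. The strong converse fails with it. For every $q\in(0,1/2]$ we give explicit channels whose reference-free hockey-stick divergence converges to exactly $q$ on a whole interval of rates, so the Stein exponent of parallel reference-free tests depends on the tolerated error. The cause is a locking effect. For suitable channels with max-relative entropy $L$, a single reference qubit, shared by all channel uses, raises the exponent per use from $O(\log L)$ to at least $L-2$. The proof combines an exact cancellation of Kraus amplitudes with a monogamy bound obtained from the three-circles theorem.
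\end{abstract}

\section{Introduction}\label{sec:intro}
Consider $n$ parallel uses of a device known to implement one of two channels, $\N$ or $\M$. A test accepts with probability $p_n$ under $\N$ and $\beta_n$ under $\M$. The aim is to make $\beta_n$ exponentially small while keeping $p_n\ge1-\epsilon$. If the input may be entangled with an arbitrary reference system, the best exponent is the regularized channel relative entropy, whatever the value of $\epsilon\in(0,1)$. This follows from the continuity at order one of the regularized, stabilized R\'enyi divergence, proved by Wang and Yang \cite{WY}, Gao, Ji, and Liu \cite{GJL}, Schmitt and Sutter \cite{SS}, and Zhu and Wang \cite{ZW}. Wang and Yang trace it to an amplification principle for the hockey-stick divergence $\max(p_n-2^{nr}\beta_n)$: if this quantity stays away from one at some rate $r$, then it vanishes at all larger rates. Its limit is therefore zero or one, except possibly at a single rate.

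The principle is a statement about tests, and it makes equal sense when the input must be a state of the $n$ channel inputs alone. Its proof, however, needs the reference at one point, where a bound on all tests is converted into an approximation of a Stinespring isometry \cite{Gour,WY}. We ask whether the principle itself needs the reference. Can the reference-free hockey-stick divergence settle strictly between zero and one over a range of rates?

It can. Below, a bar marks a quantity optimized over inputs with no reference; such inputs may still be entangled across all uses. The definitions are in Section~\ref{sec:prelim}. For positive integers $L,Q,m$, put
\begin{equation}\label{eq:rates}
 r_*=\Bigl(1-\frac1Q\Bigr)L-1,\qquad
 r_m=\left(\sqrt{L/m}+\sqrt{\log(128\,mQ^2)}\right)^2 .
\end{equation}

\begin{theorem}[Discontinuity and a testing plateau]\label{thm:main}
Let $L,Q\ge2$ be integers and let $0<q\le1/2$. There are channels $\N,\M$ with input dimension $2(Q+1)$, output dimension $3(Q+2)$, and $D_{\max}(\N\|\M)=L$ that have the following properties. For every positive integer $m\le1/q$ and every $\alpha>1$,
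\begin{equation}\label{eq:jump}
 q\,r_*\le\Db^{\reg}(\N\|\M)\le r_m,
 \qquad
 \Db_\alpha^{\reg}(\N\|\M)\ge r_*.
\end{equation}
For every $r$ with $r_2<r<r_*$,
\begin{equation}\label{eq:plateau}
 \lim_{n\to\infty}\Eb_{2^{nr}}(\N^{\otimes n}\|\M^{\otimes n})=q.
\end{equation}
\end{theorem}

The interval $(r_2,r_*)$ is nonempty for each $Q\ge3$ once $L$ is large. For instance, $Q=3$ and $L=2000$ give $r_2<1223$ and $r_*>1332$. In that case \eqref{eq:jump} with $m=2$ shows that $\alpha\mapsto\Db_\alpha^{\reg}$ jumps at one. The jump can cover almost the whole range $[0,D_{\max}]$: the choice $Q=m=1/q=L$ gives
\[
 \Db^{\reg}(\N\|\M)\le16+6\log L,
 \qquad
 \lim_{\alpha\downarrow1}\Db_\alpha^{\reg}(\N\|\M)\ge L-2.
\]

Theorem~\ref{thm:main} rests on a second phenomenon. One might expect a reference of bounded size to have no effect on an exponent measured per channel use. In fact one qubit can account for nearly all of it.

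\begin{theorem}[One reference qubit unlocks the Stein exponent]\label{thm:locking}
For every integer $L\ge2$, there is a pair of finite-dimensional channels with max-relative entropy $L$ such that, with $r_{\mathrm{free}}=16+6\log L$ and $r_{\mathrm{qubit}}=L-2$:
\begin{enumerate}
\item[(i)] for each $r>r_{\mathrm{free}}$, parallel reference-free tests with $\beta_n\le2^{-nr}$ have exponentially small $p_n$;
\item[(ii)] there are parallel tests, whose entire reference is one qubit, with $p_n\to1$ and $\beta_n\le2^{-nr_{\mathrm{qubit}}}$.
\end{enumerate}
Statements (i) and (ii) also hold, with $r_{\mathrm{free}}=17+2\log L$ and $r_{\mathrm{qubit}}=L/1000-2$, for a pair of qubit-to-qutrit channels whose second member has a positive definite Choi matrix.
\end{theorem}

The barred divergences are the ones that appear in the chain rules of Fang, Fawzi, Renner, and Sutter at order one \cite{FFRS} and of Berta and Tomamichel at orders $\alpha>1$ \cite[Corollary 5]{BT}. Berta and Tomamichel cautioned that the order of the limits $n\to\infty$ and $\alpha\to1$ might matter in passing from the second rule to the first, and they recorded the continuity question in its stabilized form. Theorem~\ref{thm:main} shows that the order does matter for the unstabilized rule. A reference-free continuity theorem would have contained the stabilized one, by applying it to $\N\otimes\id$ and $\M\otimes\id$. It would also have paralleled the continuity of R\'enyi capacities proved by Cheng and Tomamichel \cite{CT}.

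Gour's counterexample to the channel asymptotic equipartition property \cite{Gour} concerns trace-preserving smoothing, and leaves the strong converse for testing intact. The reference dimension needed for a single channel use was studied in \cite{PW}. One qubit of memory is used in \cite{OneQubit} to obtain doubly exponential error decay, a regime that finite max-relative entropy excludes. We take the word locking from the theory of correlation and entanglement measures \cite{DHLST,HHHO}.

Our construction places the pair from Theorem~\ref{thm:locking} next to an erasure channel, which delivers the unlocking qubit with probability $q$. The main task is to show that no use of the $n$ erasure channels does better. Several of the ideas have precedents. An erasure channel of zero quantum capacity serves as a helper in superactivation \cite{SY}, and a symmetry between receiver and environment underlies the pretty strong converse of Morgan and Winter \cite{MW}. The coefficients of our test form a dual polynomial, as in approximate-degree lower bounds \cite{Spalek}. Complex interpolation is applied to R\'enyi divergences in \cite{Beigi} and to analytic families built from Stinespring isometries in \cite{XF}. The exact height of the plateau comes from the spectral bound for intersecting families \cite{Lovasz,Friedgut}.

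All our results concern parallel tests. The channel $\M$ in Theorem~\ref{thm:main} has a singular Choi matrix, and we do not determine whether reference-free continuity holds when that matrix is positive definite.

\subsection{Preliminaries}\label{sec:prelim}
We work in finite dimensions and write $\log$ for $\log_2$. The symbols $D$ and $D_\alpha$ denote the Umegaki relative entropy and the sandwiched R\'enyi divergence \cite{MLDFT,WWY}. The relation $\mathcal A\le_{\cp}\mathcal B$ means that $\mathcal B-\mathcal A$ is completely positive, and $D_{\max}(\N\|\M)$ is the least $\log\lambda$ with $\N\le_{\cp}\lambda\M$. An operator $V:A\to B\otimes E$ defines the map $\Phi_V(X)=\Tr_E(VXV^\dagger)$. We write $\norm{\cdot}_2$ for the Hilbert--Schmidt norm, put $[n]=\{1,\ldots,n\}$, and often omit identity operators on tensor factors.

An $n$-use \emph{test with reference $R$} consists of a state $\omega$ on $A^{\otimes n}\otimes R$ and an operator $0\le T\le I$ on $B^{\otimes n}\otimes R$. Its acceptance probability and type-II error are
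\[
 p=\Tr\bigl[T(\N^{\otimes n}\otimes\id_R)(\omega)\bigr],\qquad
 \beta=\Tr\bigl[T(\M^{\otimes n}\otimes\id_R)(\omega)\bigr].
\]
The test is \emph{reference-free} if $\dim R=1$. For $\lambda\ge1$ and $\mathbb D\in\{D,D_\alpha\}$, define
\begin{align}
 \Eb_\lambda(\N^{\otimes n}\|\M^{\otimes n})
 &=\max_{\text{reference-free tests}}(p-\lambda\beta),\label{eq:Ebar}\\
 \overline{\mathbb D}^{\reg}(\N\|\M)
 &=\lim_{n\to\infty}\frac1n\sup_{\omega}
 \mathbb D\bigl(\N^{\otimes n}(\omega)\|\M^{\otimes n}(\omega)\bigr),\label{eq:Dbar}
\end{align}
where $\omega$ ranges over states on $A^{\otimes n}$. The suprema are superadditive in $n$, so the limit exists. Allowing an arbitrary reference gives the stabilized quantities, which carry no bar.

We use two standard facts. First, data processing \cite{Beigi,FL} under the measurement $\{T,I-T\}$ shows that the output states $\rho,\sigma$ of a test with $p>0$ obey
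\begin{equation}\label{eq:binary}
 D(\rho\|\sigma)\ge p\log\frac1\beta-1,\qquad
 D_\alpha(\rho\|\sigma)\ge\log\frac1\beta+\frac{\alpha}{\alpha-1}\log p
 \quad(\alpha>1).
\end{equation}
Second, for channels with finite max-relative entropy,
\begin{equation}\label{eq:achieve}
 r<\Db^{\reg}(\N\|\M)\quad\Longrightarrow\quad
 \text{some reference-free tests have }p_n\to1\text{ and }\beta_n\le2^{-nr}.
\end{equation}
To obtain these tests, fix a block input whose relative entropy per use exceeds $r$, repeat it independently, and apply the quantum Stein lemma for states \cite{HP,ON}.

\section{Proof}\label{sec:proof}
Fix integers $L\ge2$ and $Q\ge1$, and set
\[
 \eta=2^{-L},\qquad\delta=\frac1{4Q}.
\]
Let $A$ have the orthonormal basis $\ket0,\ldots,\ket Q$, whose labels we call levels, and let $B=A\oplus\mathbb C\ket{{\perp}}$. Write $P=\ketbra00$ and $\Pi=\sum_{a=1}^Q\ketbra aa$. The first channel of our basic pair is the reset channel $\cR(X)=\Tr(X)P$. The second is the damping channel $\cK$ with Kraus operators
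\begin{equation}\label{eq:kraus}
 \begin{aligned}
 K&=\frac{\delta P+\Pi}{\sqrt2},
 &K_a&=\frac{\ketbra0a}{\sqrt2}\quad(1\le a\le Q),\\
 K_0&=\sqrt\eta\,P,\qquad
 &K_\perp&=\sqrt{1-\eta-\delta^2/2}\;\ketbra{{\perp}}0.
 \end{aligned}
\end{equation}
One checks on each level that $\cK$ preserves trace. The Kraus operators of $\cR$ are $K_0/\sqrt\eta$ and $\sqrt2K_a$ for $1\le a\le Q$. Since the operators in \eqref{eq:kraus} are linearly independent, $\cR\le_{\cp}\lambda\cK$ holds exactly when $\lambda\ge\max\{1/\eta,2\}=2^L$.

For $0\le q\le1$, let $\cE_q(X)=qX+(1-q)\Tr(X)\ketbra{\mathrm e}{\mathrm e}$ be the erasure channel on a qubit $C$, where $\ket{\mathrm e}$ is orthogonal to $C$. The channels of Theorem~\ref{thm:main} are
\begin{equation}\label{eq:pair}
 \N_q=\cR\otimes\cE_q,\qquad\M_q=\cK\otimes\cE_q.
\end{equation}
A common tensor factor does not affect the order between Choi matrices, so
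\begin{equation}\label{eq:dmax}
 D_{\max}(\N_q\|\M_q)=D_{\max}(\cR\|\cK)=L.
\end{equation}

\subsection{Proof sketch}\label{sec:sketch}
The output of $\cR^{\otimes n}$ is always the vacuum $\ket{0^n}$, which a good test must accept. Of the operators in \eqref{eq:kraus}, only $K_0$ is exponentially small in $L$. To reach an exponent close to $L$, a test must therefore suppress all Kraus products except those consisting mostly of $K_0$. Products of $K$ and $K_0$ can be cancelled by interference, if small excited components are added to a vacuum input. These components create a new error, because the operators $K_a$ can send them to the vacuum. A reference qubit removes this error by marking the excited components. One qubit suffices because we can give all of them the same total level (Lemma~\ref{lem:qubit}).

For the converse, we deform the dilation of $\cR$ into a polynomial family of operators. On a small circle the family is dominated by $\cK$, and on a large circle it is controlled by a weight that counts excitations. The three-circles theorem then shows that conditioning on acceptance by a very good test sharply reduces this weight (Lemma~\ref{lem:circles}). The weight is bounded, so the reduction cannot occur too often. At rates above $r_m$, tests that use $m$ disjoint references almost never all accept under $\cR$ (Lemma~\ref{lem:monogamy}).

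For the pair \eqref{eq:pair}, the unerased qubits form a random reference. Above the rate $r_2$, two disjoint sets of qubits cannot both lead to acceptance. The accepting sets thus behave like an intersecting family, whose probability is at most $q$ (Lemma~\ref{lem:testing}). Sending the reference qubit through one erasure channel attains this value at every rate below $r_*$.

\subsection{Tests with one reference qubit}\label{sec:qubit}
Both of our tests have the following form. Let $\{\ket{e_i}\}$ consist of the vector $\ket{0^n}\ket0$ and some vectors $\ket x\ket1$, for distinct nonzero strings $x\in\{0,\ldots,Q\}^n$. The last tensor factor is the reference qubit. Choose real coefficients $c_i$, with coefficient $1$ for $\ket{0^n}\ket0$, and put
\begin{equation}\label{eq:test}
 Z=\sum_i|c_i|,\qquad
 \ket\psi=\frac1{\sqrt Z}\sum_i\sqrt{|c_i|}\,\ket{e_i},\qquad
 \ket\phi=\frac1{\sqrt Z}\sum_i\sgn(c_i)\sqrt{|c_i|}\,\ket{e_i}.
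\end{equation}
The input is $\ketbra\psi\psi$, and $T=\ketbra\phi\phi$. We have $(\bra{0^n}\otimes I)\ket\phi=Z^{-1/2}\ket0$, and the reference of $\ket\psi$ is found in $\ket0$ with probability $1/Z$. Hence, when the first hypothesis is $\cR$,
\begin{equation}\label{eq:pbeta}
 p=Z^{-2},\qquad\beta=\sum_M\bigl|\bra\phi M\ket\psi\bigr|^2,
\end{equation}
where $M$ runs over the $n$-fold tensor products of Kraus operators of the second hypothesis. If $\bra{e_j}M\ket{e_i}=0$ for all $i\ne j$, then
\begin{equation}\label{eq:amplitude}
 \bra\phi M\ket\psi=\frac1Z\sum_ic_i\bra{e_i}M\ket{e_i}.
\end{equation}

\begin{lemma}[Cancellation with one qubit]\label{lem:qubit}
The pair $(\cR,\cK)$ has $n$-use tests with a one-qubit reference such that $p_n\to1$ and $\beta_n\le2^{-nr_*}$.
\end{lemma}

\begin{proof}
Let $h=\lceil n/Q\rceil$. Every $U\subseteq[n]$ with $|U|\ge h$ satisfies $|U|\le n\le Q|U|$. We can therefore choose a string $x(U)\in\{0,\ldots,Q\}^n$ whose support is $U$ and whose entries sum to $n$. Set $\ket{e_U}=\ket{x(U)}\ket1$ for these sets, and $\ket{e_\varnothing}=\ket{0^n}\ket0$. The coefficients are
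\[
 c_U=(-\delta)^{|U|}g(|U|),\qquad
 g(w)=\prod_{j=1}^{h-1}\Bigl(1-\frac wj\Bigr).
\]
The polynomial $g$ has degree $h-1$, equals one at zero, and vanishes at $1,\ldots,h-1$. For integers $w\ge h$, we have $|g(w)|=\binom{w-1}{h-1}\le\binom wh$. Since $\delta n\le h/4$,
\[
 Z-1\le\sum_{w\ge h}\binom nw\binom wh\delta^w
 =\binom nh\delta^h(1+\delta)^{n-h}
 \le\Bigl(\frac{en\delta}h\Bigr)^he^{\delta n}
 \le\Bigl(\frac{e^{5/4}}4\Bigr)^h\longrightarrow0.
\]
Thus $p_n\to1$ by \eqref{eq:pbeta}.

We now evaluate the amplitudes. A product containing $K_\perp$ has amplitude zero, because $\ket\phi$ has no component containing $\perp$. Any other product containing some $K_a$ with $a\ge1$ strictly lowers the total level and leaves the reference unchanged. In both $\ket\psi$ and $\ket\phi$, the reference value determines the total level, so this amplitude is also zero.

What remains are the products $M_S$ with $K$ on a set $S\subseteq[n]$ and $K_0$ elsewhere. Such a product annihilates $\ket{e_U}$ unless $U\subseteq S$, in which case it multiplies $\ket{e_U}$ by $\eta^{(n-|S|)/2}2^{-|S|/2}\delta^{|S|-|U|}$. By \eqref{eq:amplitude},
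\[
 \bra\phi M_S\ket\psi
 =\frac1Z\,\eta^{(n-|S|)/2}\Bigl(\frac\delta{\sqrt2}\Bigr)^{|S|}
 \sum_{w=0}^{|S|}(-1)^w\binom{|S|}wg(w).
\]
Up to sign, the last sum is a finite difference of $g$ of order $|S|$. It vanishes when $|S|\ge h$. When $|S|<h$, only the term $w=0$ survives and the sum equals one. As $h-1<n/Q$, we conclude that
\[
 \beta_n\le\sum_{|S|<h}\eta^{n-|S|}\le2^n\eta^{n-n/Q}=2^{-nr_*}.\qedhere
\]
\end{proof}

For the last assertion of Theorem~\ref{thm:locking}, the cancellation has to survive arbitrary errors on a small fraction of the sites. We replace the strings of fixed total level by a random linear code, a robust version of an intersecting code \cite{CL}. The next lemma is not needed for Theorem~\ref{thm:main}.

\begin{lemma}[Cancellation at full Choi rank]\label{lem:fullrank}
Let $Q=1$ and $\cK'(X)=(1-\eta)\cK(X)+\eta\Tr(X)I_B/3$. For large $n$, the pair $(\cR,\cK')$ has $n$-use tests with a one-qubit reference such that $p_n\to1$ and $\beta_n\le2^{-n(L/1000-2)}$.
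\end{lemma}

\begin{proof}
Let $k=\lfloor n/50\rfloor$, and let $\Gamma:\mathbb F_2^k\to\mathbb F_2^n$ be a uniformly random linear map. For $v\ne0$ and $u\ne v$, the size of $\supp\Gamma(v)\setminus\supp\Gamma(u)$ is binomial with $n$ trials and success probability at least $1/4$. By Hoeffding's inequality, it is at most $n/8$ with probability at most $e^{-n/32}$. Since $4^ke^{-n/32}<1$, there is a linear code $\cC$ of dimension $k$ with
\begin{equation}\label{eq:code}
 |\supp y\setminus\supp x|>n/8\qquad(x,y\in\cC,\ y\ne0,\ y\ne x).
\end{equation}
A Hamming ball of radius $n/1000$ has at most $2^{0.012n}$ points, and the dual code $\cC^\perp$ has $2^{n-k}$. For large $n$, some $z\in\mathbb F_2^n$ is therefore at distance greater than $n/1000$ from $\cC^\perp$. If $f$ depends on at most $n/1000$ coordinates, then
\begin{equation}\label{eq:character}
 \sum_{x\in\cC}(-1)^{z\cdot x}f(x)=0.
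\end{equation}
Indeed, $f$ is a combination of characters $(-1)^{w\cdot x}$ with Hamming weight $|w|\le n/1000$, and $z+w\notin\cC^\perp$ for each of them.

In \eqref{eq:test}, take $\ket{e_0}=\ket{0^n}\ket0$, $\ket{e_x}=\ket x\ket1$ for nonzero $x\in\cC$, and $c_x=(-1)^{z\cdot x}\delta^{|x|}$. Here $\delta=1/4$, so \eqref{eq:code} gives $Z-1\le2^k4^{-n/8}\to0$ and $p_n\to1$.

Call the Kraus operators $\sqrt{1-\eta}\,K$, $\sqrt{1-\eta}\,K_1$, and $\sqrt{1-\eta}\,K_\perp$ of $\cK'$ common, and call the others rare. Consider a product $M$ whose rare factors occupy a set $S$ with $|S|\le n/1000$, and let $x\ne y$ be codewords. If one of them is zero, then $\bra{e_y}M\ket{e_x}=0$ because the reference values differ. Otherwise \eqref{eq:code} provides a site outside $S$ where $x$ is $0$ and $y$ is $1$. No common operator has a matrix element from $\ket0$ to $\ket1$, so again $\bra{e_y}M\ket{e_x}=0$.

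The diagonal elements all vanish unless every common factor is a multiple of $K$. In that case $\bra{e_x}M\ket{e_x}=\delta^{-|x|}f(x)$, where $f$ depends only on the coordinates in $S$. By \eqref{eq:amplitude} and \eqref{eq:character}, the amplitude of $M$ is zero.

The rare operators $W$ satisfy $\sum W^\dagger W\le2\eta I$. The products with a given rare set $S$ thus contribute at most $(2\eta)^{|S|}$ to $\beta_n$. Summing over $|S|>n/1000$ gives $\beta_n\le2^n(2\eta)^{n/1000}\le2^{-n(L/1000-2)}$.
\end{proof}

\subsection{Monogamy bound}\label{sec:monogamy}
To an operator $0\le T\le I$ on $B^{\otimes n}\otimes R$ we associate its \emph{vacuum effect}
\begin{equation}\label{eq:effect}
 F=(\bra{0^n}\otimes I_R)\,T\,(\ket{0^n}\otimes I_R),\qquad0\le F\le I_R.
\end{equation}
Under $\cR^{\otimes n}$, the test accepts with probability $\Tr(F\omega_R)$, so acceptance is an event on the reference alone. We count excitations of the input with the weights
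\[
 G_u=(P+u\Pi)^{\otimes n},\qquad u\ge1.
\]

\begin{lemma}[Three-circles estimate]\label{lem:circles}
Let $t>0$ and $u\ge1$, and put $b=2^{t+2}/\delta^2$ and $s=t/(t+L)$. Let $\omega\ge0$ be an operator on $A^{\otimes n}\otimes R$, not necessarily normalized. Let $0\le T\le I$ have vacuum effect $F$, and write $\beta=\Tr[T(\cK^{\otimes n}\otimes\id_R)(\omega)]$. Then
\begin{equation}\label{eq:circles}
 \Tr[(G_u\otimes F)\omega]
 \le\bigl((2\max\{u,b\})^n\beta\bigr)^s\,
 \bigl(\Tr[(G_{u+b}\otimes I_R)\omega]\bigr)^{1-s}.
\end{equation}
\end{lemma}

\begin{proof}
For $z\in\mathbb C$, define $V(z):A\to B\otimes E$, with $E=\mathbb C^{Q+1}$, by
\[
 V(z)=\Bigl(P+\frac{1-z}\delta\,\Pi\Bigr)\otimes\ket0_E
 +\sqrt u\sum_{a=1}^Q\ketbra0a\otimes\ket a_E.
\]
The matrix polynomial $H(z)=T^{1/2}\,V(z)^{\otimes n}\,\omega^{1/2}$ satisfies
\[
 \norm{H(z)}_2^2=\Tr\bigl[T(\Phi_{V(z)}^{\otimes n}\otimes\id_R)(\omega)\bigr].
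\]
At $z=1$ we have $\Phi_{V(1)}(X)=\Tr[(P+u\Pi)X]\,P$. Hence $\norm{H(1)}_2^2$ is the left side of \eqref{eq:circles}.

On the inner circle $|z|=\sqrt\eta=2^{-L/2}$, use the identities
\[
 P+\frac{1-z}\delta\,\Pi=\frac z{\sqrt\eta}K_0+\frac{\sqrt2(1-z)}\delta K,
 \qquad\sqrt u\,\ketbra0a=\sqrt{2u}\,K_a.
\]
Since $|z|\le1/2$, the squared moduli of the two coefficients in the first identity sum to at most $1+9/(2\delta^2)\le8/\delta^2\le2b$. The Cauchy--Schwarz inequality for Choi vectors gives
\[
 \Phi_{xX+yY}\le_{\cp}(|x|^2+|y|^2)(\Phi_X+\Phi_Y)
\]
for scalars $x,y$ and operators $X,Y:A\to B$. It follows that $\Phi_{V(z)}\le_{\cp}2\max\{u,b\}\,\cK$. Taking tensor powers,
\[
 \norm{H(z)}_2^2\le(2\max\{u,b\})^n\beta\qquad(|z|=2^{-L/2}).
\]

On the outer circle $|z|=2^{t/2}$, we have $|1-z|^2\le2^{t+2}$, and so
\[
 V(z)^\dagger V(z)=P+\Bigl(u+\frac{|1-z|^2}{\delta^2}\Bigr)\Pi\le P+(u+b)\Pi.
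\]
Together with $T\le I$, this gives
\[
 \norm{H(z)}_2^2\le\Tr[(G_{u+b}\otimes I_R)\omega]\qquad(|z|=2^{t/2}).
\]

The radii satisfy $(2^{-L/2})^s(2^{t/2})^{1-s}=1$. If $H(1)\ne0$, Hadamard's three-circles theorem for the scalar polynomial $\Tr[H(1)^\dagger H(z)]/\norm{H(1)}_2$ now yields \eqref{eq:circles}. If $H(1)=0$, there is nothing to prove.
\end{proof}

\begin{lemma}[Monogamy of acceptance]\label{lem:monogamy}
For every positive integer $m$ there is $\theta_m\in(0,1)$, depending only on $m,L,Q$, with the following property. Let $\omega$ be a state on $A^{\otimes n}\otimes R_1\otimes\cdots\otimes R_m$. For each $j$, let $0\le T_j\le I$ act on $B^{\otimes n}\otimes R_j$, with vacuum effect $F_j$ and type-II error
$\beta^{(j)}=\Tr[T_j(\cK^{\otimes n}\otimes\id_{R_j})(\omega_{A^{\otimes n}R_j})]$. Then
\begin{equation}\label{eq:monogamy}
 \Tr[(F_1\otimes\cdots\otimes F_m)\,\omega]
 \le\Bigl(2^{nr_m}\max_j\beta^{(j)}\Bigr)^{\theta_m}.
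\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=\log(128\,mQ^2)$ and $t=\sqrt{\kappa L/m}$, and take $b,s$ as in Lemma~\ref{lem:circles}. Let $\beta=\max_j\beta^{(j)}$ and $\lambda=2mb=2^{t+\kappa}$. For $0\le j\le m$, define
\[
 u_j=1+(m-j)b,\qquad
 y_j=\lambda^{-n}\Tr[(G_{u_j}\otimes F_1\otimes\cdots\otimes F_j)\,\omega].
\]
Since $u_0\le\lambda$, we have $y_0\le1$. Since $G_{u_m}=I$, the left side of \eqref{eq:monogamy} is $\lambda^ny_m$.

Fix $j\ge1$. Conjugate $\omega$ by $(F_1\otimes\cdots\otimes F_{j-1})^{1/2}$ and trace out every reference except $R_j$. The resulting operator $\omega_j$ satisfies $0\le\omega_j\le\omega_{A^{\otimes n}R_j}$, so the type-II error of $T_j$ on $\omega_j$ is at most $\beta$. Apply Lemma~\ref{lem:circles} to $\omega_j$ and $T_j$ with $u=u_j$. Because $2\max\{u_j,b\}\le\lambda$ and $u_j+b=u_{j-1}$, it gives
\[
 y_j\le\beta^sy_{j-1}^{1-s}.
\]
By induction, $y_m\le\beta^{1-(1-s)^m}$. Bernoulli's inequality gives $(1-s)^{-m}=(1+t/L)^m\ge1+mt/L$, and therefore
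\[
 1-(1-s)^m\ge\theta_m:=\frac{mt}{L+mt}.
\]
As $\beta\le1$, we obtain $\lambda^ny_m\le2^{n(t+\kappa)}\beta^{\theta_m}$. This is \eqref{eq:monogamy}, because
\[
 \frac{t+\kappa}{\theta_m}=\frac Lm+\kappa+t+\frac{\kappa L}{mt}
 =\left(\sqrt{L/m}+\sqrt\kappa\right)^2=r_m.\qedhere
\]
\end{proof}

\subsection{Testing bounds and conclusion}\label{sec:conclusion}
We now let the erasure channels supply the references in Lemma~\ref{lem:monogamy}.

\begin{lemma}[Reference-free testing bounds]\label{lem:testing}
Let $0<q\le1/2$, and let $p,\beta$ belong to any reference-free $n$-use test of $(\N_q,\M_q)$. For every positive integer $m\le1/q$,
\begin{equation}\label{eq:union}
 1-m(1-p)\le(m\,2^{nr_m}\beta)^{\theta_m}.
\end{equation}
Moreover,
\begin{equation}\label{eq:spectral}
 p\le q+\frac1q\,(2\cdot2^{nr_2}\beta)^{\theta_2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega$ be the input state on $A^{\otimes n}\otimes C^{\otimes n}$. Under either hypothesis, the output is block diagonal in the set $J\subseteq[n]$ of unerased qubits. This set has the distribution $\mu(J)=q^{|J|}(1-q)^{n-|J|}$, regardless of $\omega$. The test therefore amounts to a family of operators $0\le T_J\le I$ on $B^{\otimes n}\otimes C_J$, where $C_J$ denotes the qubits in $J$. Let $F_J$ be the vacuum effect of $T_J$, and let $\beta_J$ be its type-II error against $\cK^{\otimes n}$ on the marginal $\omega_{A^{\otimes n}C_J}$. Then
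\[
 p=\Ex_{J\sim\mu}\Tr(F_J\omega),\qquad\beta=\Ex_{J\sim\mu}\beta_J.
\]

Assign each site independently to one of the sets $J_1,\ldots,J_m$, each with probability $q$, or to none of them with probability $1-mq$. These sets are disjoint, and each has distribution $\mu$. Apply Lemma~\ref{lem:monogamy} with $R_j=C_{J_j}$, bound the maximum by the sum, and use the concavity of $x^{\theta_m}$:
\begin{equation}\label{eq:average}
 \Ex\,\Tr(F_{J_1}\cdots F_{J_m}\omega)\le(m\,2^{nr_m}\beta)^{\theta_m}.
\end{equation}
The effects commute, so $F_{J_1}\cdots F_{J_m}\ge I-\sum_j(I-F_{J_j})$. This proves \eqref{eq:union}.

For \eqref{eq:spectral}, take $m=2$ and regard $v_J=F_J\omega^{1/2}$ as a vector with the Hilbert--Schmidt inner product. Since $\norm{\omega^{1/2}}_2=1$ and $F_J^2\le F_J$,
\begin{equation}\label{eq:moments}
 \norm{\Ex\,v_J}_2\ge\langle\omega^{1/2},\Ex\,v_J\rangle=p,
 \qquad\Ex\norm{v_J}_2^2\le p.
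\end{equation}
We apply the Fourier argument for intersecting families \cite{Friedgut} to these vectors. The functions
\[
 \chi_S(J)=\prod_{i\in S}\frac{\mathbf 1[i\in J]-q}{\sqrt{q(1-q)}},\qquad S\subseteq[n],
\]
form an orthonormal basis of $L^2(\mu)$. Expand $v_J=\sum_S\chi_S(J)\widehat v_S$, so that $\widehat v_\varnothing=\Ex\,v_J$. No site belongs to both $J_1$ and $J_2$, so its two indicators have covariance $-q^2$. By independence of the sites, $\Ex[\chi_S(J_1)\chi_{S'}(J_2)]$ is zero for $S\ne S'$, and equals $(-\tau)^{|S|}$ for $S=S'$, where $\tau=q/(1-q)\le1$. Parseval's identity and \eqref{eq:moments} now give
\begin{align*}
 \Ex\,\Tr(F_{J_1}F_{J_2}\omega)
 &=\Ex\,\langle v_{J_1},v_{J_2}\rangle
 =\sum_S(-\tau)^{|S|}\norm{\widehat v_S}_2^2\\
 &\ge(1+\tau)\norm{\widehat v_\varnothing}_2^2-\tau\,\Ex\norm{v_J}_2^2
 \ge\frac{p(p-q)}{1-q}.
\end{align*}
If $p>q$, the last expression is at least $q(p-q)$, and \eqref{eq:spectral} follows from \eqref{eq:average}. If $p\le q$, it holds trivially.
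\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\N=\N_q$ and $\M=\M_q$. They have the stated dimensions, and their max-relative entropy is $L$ by \eqref{eq:dmax}.

Start from the test of Lemma~\ref{lem:qubit}. Feed its reference qubit into the first erasure channel, and feed fixed states into the others. Reject if that qubit is erased, and otherwise perform the original measurement. This is a reference-free test of $(\N,\M)$ with
\begin{equation}\label{eq:lucky}
 p_n\longrightarrow q,\qquad\beta_n\le2^{-nr_*}.
\end{equation}
Inserting \eqref{eq:lucky} into \eqref{eq:binary} and dividing by $n$ gives both lower bounds in \eqref{eq:jump}.

Suppose that $\Db^{\reg}(\N\|\M)>r_m$ for some $m\le1/q$, and pick $r$ strictly between these numbers. For the tests in \eqref{eq:achieve}, the left side of \eqref{eq:union} tends to one and the right side tends to zero. This contradiction proves the upper bound in \eqref{eq:jump}.

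Finally, let $r_2<r<r_*$. The tests in \eqref{eq:lucky} have $p_n-2^{nr}\beta_n\to q$. Conversely, a test with $p-2^{nr}\beta>0$ has $\beta<2^{-nr}$, so \eqref{eq:spectral} gives
\[
 \Eb_{2^{nr}}(\N^{\otimes n}\|\M^{\otimes n})
 \le q+\frac2q\,2^{-n\theta_2(r-r_2)}.
\]
The two estimates prove \eqref{eq:plateau}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:locking}]
Given a reference-free test of $(\cR,\cK)$, apply Lemma~\ref{lem:monogamy} with $m=L$, one-dimensional references, and every $T_j$ equal to the given operator. Each $F_j$ is then the scalar $p$, so
\begin{equation}\label{eq:free}
 p\le(2^{nr_L}\beta)^{\theta_L/L},\qquad
 r_L=\left(1+\sqrt{\log(128\,LQ^2)}\right)^2\le16+2\log L+4\log Q.
\end{equation}
For the first pair, take $(\cR,\cK)$ with $Q=L$. Statement (i) follows from \eqref{eq:free}, and (ii) is Lemma~\ref{lem:qubit}.

For the second pair, take $(\cR,\cK')$ with $Q=1$. The depolarizing term makes the Choi matrix of $\cK'$ positive definite. Since $\cK\le_{\cp}2\cK'$, the type-II error of a test against $\cK$ is at most $2^n$ times its error against $\cK'$. Thus \eqref{eq:free} gives (i) with the threshold increased by one, and (ii) is Lemma~\ref{lem:fullrank}.
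\end{proof}

\section{Applications}\label{sec:applications}
We draw three consequences for reference-free discrimination. Each contrasts with a property of the stabilized problem. Fix $\gamma\in(0,1/4)$ and set $Q=L$, so that $r_*=L-2$ and $r_2=L/2+O(\sqrt{L\log L})$. In this section $L$ is large enough that
\begin{equation}\label{eq:gamma}
 r_2\le(\tfrac12+\gamma)L,\qquad r_*\ge(1-\gamma)L,
\end{equation}
and $\N,\M$ denote the channels \eqref{eq:pair} with $q=1/2$. By Theorem~\ref{thm:main},
\begin{equation}\label{eq:half}
 (\tfrac12-\gamma)L\le\Db^{\reg}(\N\|\M)\le(\tfrac12+\gamma)L.
\end{equation}

\subsection{An error-dependent Stein exponent}
For $\epsilon\in(0,1)$, let $\overline\beta_{n,\epsilon}$ be the least type-II error of a reference-free $n$-use test with $p\ge1-\epsilon$. The exponent nearly doubles as $\epsilon$ passes one half, although the channels are memoryless and finite-dimensional.

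\begin{corollary}[Failure of the strong converse]\label{cor:stein}
Every limit point of $-\frac1n\log\overline\beta_{n,\epsilon}$ lies in
\[
 \bigl[(\tfrac12-\gamma)L,\ (\tfrac12+\gamma)L\bigr]\quad\text{if }\epsilon<\tfrac12,
 \qquad
 \bigl[(1-\gamma)L,\ L\bigr]\quad\text{if }\epsilon>\tfrac12.
\]
\end{corollary}

\begin{proof}
Let $\epsilon<1/2$. The lower bound follows from \eqref{eq:achieve} and \eqref{eq:half}. If $r>r_2$ and $n$ is large, \eqref{eq:spectral} shows that all tests with $\beta\le2^{-nr}$ have $p<1-\epsilon$. Every limit point is therefore at most $r_2$.

Let $\epsilon>1/2$. The tests in \eqref{eq:lucky} are admissible for large $n$, so every limit point is at least $r_*$. The upper bound follows from \eqref{eq:dmax}, which gives $\beta\ge2^{-nL}p$ for every test.
\end{proof}

\subsection{A three-valued testing law}
With a reference, the hockey-stick divergence obeys a zero--one law \cite{WY}. For the present pair, the reference-free divergence takes a third value on almost half of the interval $[0,L]$.

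\begin{corollary}[Zero, one half, and one]\label{cor:three}
The reference-free hockey-stick divergence satisfies
\[
 \lim_{n\to\infty}\Eb_{2^{nr}}(\N^{\otimes n}\|\M^{\otimes n})
 =\begin{cases}
 1,&0\le r<(\tfrac12-\gamma)L,\\
 \tfrac12,&(\tfrac12+\gamma)L<r<(1-\gamma)L,\\
 0,&r\ge L.
 \end{cases}
\]
\end{corollary}

\begin{proof}
In the first range, apply \eqref{eq:achieve} at a rate between $r$ and $\Db^{\reg}(\N\|\M)$. The second range is covered by \eqref{eq:plateau} and \eqref{eq:gamma}. In the third, every test has $p\le2^{nr}\beta$ by \eqref{eq:dmax}.
\end{proof}

The first inequality in \eqref{eq:binary} implies a weak converse for every channel pair: the upper limit of $\Eb_{2^{nr}}$ is at most $\Db^{\reg}/r$. In the stabilized setting this estimate is the starting point of amplification \cite{WY}. Without a reference it can be almost exact. Fix $m\ge2$ and take $q=1/m$, $Q=L$, and $r=L-3$ in Theorem~\ref{thm:main}. For large $L$, the limit of $\Eb_{2^{nr}}$ equals $1/m$, while $\Db^{\reg}/r\to1/m$ as $L\to\infty$.

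\subsection{Discontinuity in the channels}
Along the family \eqref{eq:pair}, the stabilized regularized relative entropy does not depend on $q$. Indeed, it equals $D^{\reg}(\cR\|\cK)$, because a tester can either ignore the erasure channels or simulate them on the reference. The max-relative entropy and the supports of both Choi matrices are also constant for $0<q<1$. The reference-free quantity nevertheless has a jump.

\begin{corollary}[A jump at erasure probability one half]\label{cor:channels}
The function $q\mapsto\Db^{\reg}(\N_q\|\M_q)$ is at most $(\tfrac12+\gamma)L$ at $q=1/2$, and at least $(1-\gamma)L$ for every $q\in(1/2,1]$.
\end{corollary}

\begin{proof}
The first bound is in \eqref{eq:half}. Let $q>1/2$. The five-qubit code \cite{LMPZ} has distance three, so it corrects any two erasures. Concatenate it $k$ times and decode level by level. This uses $5^k$ erasure channels and recovers one qubit exactly on an event determined by the erasure pattern. The probability $q_k$ of this event satisfies $q_0=q$ and $q_{k+1}=f(q_k)$, where $f(x)=10x^3-15x^4+6x^5$. Since
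\[
 f(x)-x=x(1-x)(2x-1)(1+3x-3x^2)>0\qquad(\tfrac12<x<1),
\]
we have $q_k\to1$.

For fixed $k$ and $n\ge5^k$, transmit the reference qubit of Lemma~\ref{lem:qubit} with this code, and reject when decoding fails. The resulting reference-free tests have $p_n\to q_k$ and $\beta_n\le2^{-nr_*}$. By \eqref{eq:binary}, $\Db^{\reg}(\N_q\|\M_q)\ge q_kr_*$. Letting $k\to\infty$ and using \eqref{eq:gamma} completes the proof.
\end{proof}

\end{document}
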